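\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,esint,times}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Sc}{{\mathcal S}}
\renewcommand{\L}{\Lambda}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions and Notation}
\newtheorem*{GrowthK}{Growth Condition (K)}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp blow-up of the optimal controls of a Bolza problem with a moving convex state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bettiol and Mariconda obtained uniform bounds for the optimal controls of Bolza problems with an arbitrary, but fixed, state constraint set. We show that these bounds break down when the set moves, however slowly. We study the problem
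\[\min \int_t^T f(|y'(s)|)\,ds+g(y(T)),\qquad y(t)=x,\quad y(s)\in\Sc(s)\subset\R^n,\]
where $f$ is $C^1$ and strictly convex, $f'(0)=0$, and $\Sc(s)$ is closed, convex and $\ell$-Lipschitz in $s$ for the Hausdorff distance. If $f(r)=r^p/p$, $p>1$, the optimal control $y'$ at distance $d$ from the ends of the time interval is bounded by $\ell\sqrt{|\log d|/(2p-2)}+O(1)$. If $f(r)=\sqrt{1+r^2}$, minimizers are H\"older continuous with exponent $2/(1+\sqrt{1+\ell^2})$. For every $\ell>0$ both bounds are attained by moving convex polygons in the plane. If $f'(r)\to1$ as $r\to+\infty$, minimizers have a modulus of continuity depending only on $f$, $\ell$ and bounds on the cost and the horizon if and only if $\int_0^\infty\sqrt{1-f'(r)}\,dr=+\infty$. When this integral converges, minimizers may fail to exist.
\end{abstract}

\section{Introduction}
One reason for proving Lipschitz regularity of minimizers by reparametrizing time is that the method is blind to the state variable. A reparametrized trajectory visits the same points as the original one, so neither the discontinuities of the Lagrangian nor the shape of a state constraint matter. Following Clarke -- Vinter \cite{CV}, Clarke \cite{Clarke} and Dal Maso -- Frankowska \cite{DMF}, Bettiol -- Mariconda \cite{BM} proved in this way that optimal controls are bounded, uniformly in the initial data, under a constraint $y(s)\in\Sc$ with $\Sc\subset\R^n$ \emph{arbitrary} (see also \cite{M}). Their main hypotheses are a Lipschitz condition (S) in time and Clarke's slow growth condition (H), which allows the length Lagrangian $\sqrt{1+|u|^2}$. They deduce that the value function is locally Lipschitz.

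Since the Lagrangian may be Lipschitz in time and nothing is required of $\Sc$, one may ask whether $\Sc$ can be Lipschitz in time as well. Condition (S), which in \cite{BM} only compares points of the effective domain, does not exclude this (Remark~\ref{rem:BM}). We answer the question for the problem
\begin{equation}\min J_t(y):=\int_t^Tf(|u(s)|)\,ds+g(y(T))\tag{P$_{t,x}$}\end{equation}
\textbf{Subject to:}
\begin{equation}\tag{D}
y\in W^{1,1}([t,T];\R^n),\quad y'=u,\quad y(t)=x,\quad y(s)\in\Sc(s)\ \ \forall s\in[t,T],
\end{equation}
where the closed convex set $\Sc(s)$ moves with speed at most $\ell$ in the Hausdorff distance. This is a favorable case: the integral is strictly convex, and an admissible $\ell$-Lipschitz arc passes through every feasible point. Nevertheless the answer is negative for every $\ell>0$, and the loss of regularity can be computed exactly. Under the assumptions of \S~\ref{sect:basic} we prove the following.
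\begin{itemize}
\item \textbf{Power growth} (Theorem~\ref{th:power}). If $f(r)=r^p/p$, $p>1$, optimal controls are locally bounded in $]t,T[$ and
\[|u(s)|\le\ell\sqrt{\frac1{2(p-1)}\log\frac1{s-t}}+O(1)\qquad\text{as }s\downarrow t.\]
Equality holds for a moving convex polygon in $\R^2$. The value function of this example is not locally Lipschitz (Corollary~\ref{coro:value}).
\item \textbf{The length} (Theorem~\ref{th:length}). If $f(r)=\sqrt{1+r^2}$, minimizers with prescribed endpoints exist and are H\"older continuous with exponent
\[\alpha(\ell)=\frac{2}{1+\sqrt{1+\ell^2}}.\]
No larger exponent is valid in $\R^2$.
\item \textbf{Slow growth} (Theorem~\ref{th:K}). If $f$ grows linearly, a uniform modulus of continuity survives exactly under an integral condition (K). This condition lies strictly between the two growth conditions, (G) and (H), considered in \cite{BM}. If (K) fails, (P$_{t,x}$) may have no solution.
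\end{itemize}
The upper bounds are proved only for Lagrangians of the form $f(|u|)$. The examples limit any theory that includes these Lagrangians.

For $n=1$ the minimizer is the classical taut string, which does not depend on $f$ (see e.g.\ \cite{LS}) and is Lipschitz. In higher dimensions, the regularity results for state constrained problems that come from the maximum principle rest on a constraint qualification and on coercivity. We mention Hager \cite{Hager}, Galbraith -- Vinter \cite{GV} and Frankowska -- Marchini \cite{FM}. We assume no qualification, and for the length even a uniform inward pointing condition does not prevent singularities (Example~\ref{ex:fat}).

The closest negative results that we know are the following two. Shvartsman -- Vinter \cite{SV} showed that a Lipschitz moving \emph{control} set can destroy the Lipschitz continuity of optimal controls, while a weaker form of continuity persists. Bettiol -- Bressan -- Vinter \cite{BBV} showed that linear $W^{1,1}$ estimates for neighboring feasible trajectories can fail at a corner of the state constraint. As in \cite{BBV}, our trajectories zigzag on a long sequence of time scales. The known unbounded optimal velocities in one independent variable, as in Ball -- Mizel \cite{BallMizel}, Cannarsa -- Cardaliaguet \cite[\S 5.1]{CC} or Gratwick \cite{G}, come from Lagrangians designed for the purpose. We know of no earlier version of the three results above.

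The Du Bois-Reymond condition is not available here. It is replaced by a differential inequality for one component of the momentum, the one pointing away from an admissible $\ell$-Lipschitz arc (\S~\ref{sect:radial}). The examples of \S~\ref{sect:example} are built so that this inequality is almost an equality.

\section{Preliminaries}
\subsection{Basic setting and notation}\label{sect:basic}
\begin{basicass} Let $\ell>0$ and $t_0\le t<T$.
\begin{itemize}
\item The function $f:[0,+\infty[\to[0,+\infty[$ is $C^1$ and strictly convex, $f'(0)=0$, and $f(2r)\le C(1+f(r))$ for some $C$.
\item We normalize $f$ so that $m:=\lim_{r\to+\infty}f'(r)$ is $1$ or $+\infty$. The inverse of $f'$ is $h:[0,m[\to[0,+\infty[$.
\item The \textbf{Lagrangian} is $\L(u)=f(|u|)$. Its \textbf{excess}
\[E(u,w):=\L(u)-\L(w)-\nabla\L(w)\cdot(u-w)\]
is positive for $u\ne w$.
\item $\Sc$ is an \textbf{$\ell$-tube}: the sets $\Sc(s)\subset\R^n$, $s\in[t_0,T]$, are nonempty, closed and convex, and the Hausdorff distance between $\Sc(s_1)$ and $\Sc(s_2)$ is at most $\ell|s_2-s_1|$.
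\item The \textbf{final cost} is a function $g:\R^n\to\R\cup\{+\infty\}$.
\end{itemize}
\end{basicass}
A \textbf{selection} is an absolutely continuous arc $y$ with $y(s)\in\Sc(s)$ for all $s$ in its interval of definition. An \textbf{$\ell$-selection} is an $\ell$-Lipschitz one. We write $\fint$ for the mean value, $q_+=\max\{q,0\}$, and $A\simeq B$ if $A/B$ lies between two positive constants.

\begin{definition}[\textbf{Minimal arcs}]
A selection $y$ on $[t,T]$ is \textbf{minimal} if $\int_t^T\L(y')\,ds$ is finite and least among the selections with the same endpoints. For $B\ge1$, $\mathcal M_B$ is the class of the minimal arcs, in any $\ell$-tube and any dimension, with
\[B^{-1}\le T-t\le B,\qquad \int_t^T\L(y')\,ds\le B.\]
\end{definition}
By convexity, any minimizer of (P$_{t,x}$) of finite cost is a minimal arc, even if it is just a $W^{1,1}$-local minimizer as in \cite{BM}. Minimality is preserved by restriction and by time reversal. Since $f(r)\ge f'(1)(r-1)$,
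\begin{equation}\label{tag:meanspeed}
\fint_t^T|y'|\,ds\le 1+B^2/f'(1)\qquad\forall y\in\mathcal M_B.
\end{equation}

\begin{remark}[\textbf{Why convex sets}]
Without convexity there is no regularity at all. Let $x$ be any absolutely continuous bijection of $[0,1]$ with $x'\ge1/2$. Let $W:[0,1]\to[-\ell,\ell]$ be continuous, with infinite variation on every interval. The compact curves
\[\Sc(s)=\{(\xi,(s-x^{-1}(\xi))W(\xi)):\ \xi\in[0,1]\}\]
move with speed at most $\ell$. Let $y$ be a selection on $[0,1]$ from $(0,0)$ to $(1,0)$. On a component of $\{y_1\ne x\}$ the function $W\circ y_1$ is locally absolutely continuous, so $y_1$ is constant. This is impossible, because $y_1=x$ at both ends of the component. Hence $(x,0)$ is the only competitor.
\end{remark}

\subsection{Selections and a variational inequality}
The first claim below is the catching-up construction of Moreau \cite{Moreau}.
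\begin{lemma}[\textbf{Selections}]\label{lemma:sel}\phantom{A}
\begin{enumerate}
\item If $x\in\Sc(\sigma)$ there is an $\ell$-selection $z$ on $[t_0,T]$ with $z(\sigma)=x$.
\item If $s_1<s_2$ and $x_i\in\Sc(s_i)$, there is a selection $y$ on $[s_1,s_2]$ with $y(s_i)=x_i$ and $\big|y'-\frac{x_2-x_1}{s_2-s_1}\big|\le2\ell$ a.e.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Take a partition containing $\sigma$. Starting from $x$, project successively onto the sets at the nodes, forward and backward, and interpolate linearly. These arcs are $\ell$-Lipschitz. As the mesh tends to $0$, a subsequence converges uniformly to a selection.

2) Let $z_i$ be an $\ell$-selection through $(s_i,x_i)$, $\theta(s)=\frac{s-s_1}{s_2-s_1}$ and $y=(1-\theta)z_1+\theta z_2$. Then $y'=\frac{z_2-z_1}{s_2-s_1}+(1-\theta)z_1'+\theta z_2'$, and $|z_2-z_1-(x_2-x_1)|\le\ell(s_2-s_1)$.
\end{proof}

\begin{lemma}[\textbf{Variational inequality}]\label{lemma:VI}
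Let $y$ be minimal on $[t,T]$, $u=y'$, $\pi=\nabla\L(u)$, and let $z$ be an $\ell$-selection. Then $(1+|u|)|\pi|\in L^1$, and
\begin{equation}\label{tag:VI}
\int_t^T\pi\cdot\big(\eta(z-y)\big)'\,ds\ge0
\end{equation}
for each absolutely continuous $\eta\ge0$ such that $\xi=\eta(z-y)$ vanishes at $t$ and $T$ and satisfies $|\xi'|\le C(1+|u|)$ for some $C$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, $y+\varepsilon\xi$ is a selection. The quotients $(\L(u+\varepsilon\xi')-\L(u))/\varepsilon$ are dominated by a multiple of $(1+|u|)f'(2+2|u|)\le f(3+3|u|)$, which is integrable. Let $\varepsilon\to0$.
\end{proof}

\section{Growth conditions and the radial momentum}
\subsection{The Growth Condition (K)}
\begin{GrowthK}
Let $m=1$. We say that $f$ satisfies (K) if
\begin{equation}\label{tag:K}
\int_0^{\infty}\sqrt{1-f'(r)}\,dr=\int_0^1\frac{h(q)}{2\sqrt{1-q}}\,dq=+\infty.
\end{equation}
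\end{GrowthK}
The two integrals always agree, by Fubini's theorem.

\begin{remark}[\textbf{(G) $\Rightarrow$ (K) $\Rightarrow$ (H)}]
The growth conditions of \cite{BM} concern $P(r)=f(r)-rf'(r)$. Here $P$ is strictly decreasing, so Condition (H) of \cite[\S 3.4]{BM} holds for \emph{every} $f$ under consideration and all values of its parameters. Condition (G), due to Cellina -- Treu -- Zagatti \cite{CTZ}, requires $P(r)\to-\infty$. For $m=1$ this means $\int_0^\infty(1-f')\,dr=+\infty$, which implies (K). The functions $(1+r^\gamma)^{1/\gamma}$, $\gamma>1$, never satisfy (G), and satisfy (K) if and only if $\gamma\le2$.
\end{remark}

\begin{remark}\label{rem:BM}
Consider the Lagrangian equal to $f(|u|)$ if $y\in\Sc(s)$ and to $+\infty$ otherwise. It satisfies (S) as formulated in \cite{BM}, as well as (H) and Assumptions a), b), c) of \cite[Theorem 4.1]{BM}, with $\chi=\infty$. It departs from the setting of that paper in that the feasible initial data do not form a product $[t_0,T]\times\Sc$. Our examples show that these hypotheses do not bound the optimal controls once the effective domain moves.
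\end{remark}

\subsection{The radial momentum}\label{sect:radial}
In the rest of this section $y$ is minimal on $[t,T]$, $u=y'$, $\pi=\nabla\L(u)$, and $z$ is an $\ell$-selection with $z(\sigma)=y(\sigma)$ for some $\sigma\in[t,T]$. Let
\[\rho=|y-z|,\qquad v=|u|,\qquad \mu=f'(v)/v\quad(\mu=0\text{ if }v=0),\]
so that $\pi=\mu u$. On $\Omega=\{s\in\,]t,T[\,:\rho(s)>0\}$ we set
\[e=\frac{y-z}{\rho},\qquad a=u\cdot e,\qquad b=|u-ae|,\qquad q=\pi\cdot e=\mu a.\]
We call $q$ the \textbf{radial momentum}. Almost everywhere on $\Omega$,
\begin{equation}\label{tag:basic}
|\rho'-a|\le\ell,\qquad a^2+b^2=v^2,\qquad q^2+\mu^2b^2=f'(v)^2,\qquad v\ge h(q_+).
\end{equation}

Call a function \emph{rising} if it is locally the sum of an absolutely continuous function and a nondecreasing one. A rising function $F$ on an interval has no downward jumps, and $F(s_2)-F(s_1)\ge\int_{s_1}^{s_2}F'\,ds$ for $s_1<s_2$. The class is stable under sums, under multiplication by positive absolutely continuous functions, and under left composition with nondecreasing locally Lipschitz functions.

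\begin{lemma}\label{lemma:q}
The function $q$ has a right continuous rising representative on $\Omega$, which we use from now on, and
\begin{equation}\label{tag:qprime}
q'\ge\frac{\mu b(b-\ell)}{\rho}\qquad\text{a.e. on }\Omega.
\end{equation}
Moreover $\rho q$ is nondecreasing on each subinterval of $\Omega$ where $v\ge\ell$ a.e. If $\sigma=t$, then
\begin{equation}\label{tag:rhoq}
\int_t^sf'(v)(v-\ell)\le\rho(s)q(s)\qquad\text{for a.e. }s\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
Take $\eta=\varphi/\rho$ in \eqref{tag:VI}, with $0\le\varphi\in C_c^1(\Omega)$. Then $\eta(z-y)=-\varphi e$, and $\rho e'$ is the component of $u-z'$ orthogonal to $e$. Thus
\[-\int q\varphi'\ge\int\varphi\,\pi\cdot e'\ge\int\varphi\,\frac{\mu b(b-\ell)}{\rho},\]
which is the first claim. For Lipschitz $\eta$, \eqref{tag:VI} gives
\[-\int\eta'\,\pi\cdot(y-z)\ge\int\eta\,\pi\cdot(u-z')\ge\int\eta f'(v)(v-\ell).\]
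Since $\pi\cdot(y-z)=\rho q$ on $\Omega$, the second claim follows. If $\sigma=t$, we may take $\eta=1$ on $[t,s]$, decreasing linearly to $0$ on $[s,s+\varepsilon]$. Letting $\varepsilon\to0$ yields \eqref{tag:rhoq}.
\end{proof}

For $a>0$ and $b\ge0$ let
\[Q(a,b):=\frac{\partial}{\partial a}f\big(\sqrt{a^2+b^2}\big),\]
so that $q=Q(a,b)$ a.e.\ on $\{q>0\}$.

\begin{proposition}[\textbf{Logarithmic bound for the radial momentum}]\label{prop:N}
Let $\tau=T-t$, $\bar v\ge\fint_t^Tv\,ds$, $r_*\ge3\bar v+5\ell$ and $q_*=f'(r_*)$. If $m=1$, suppose also that $q_*\ge1/2$. Let $N\in C^1([q_*,m[)$ be nondecreasing, with $N(q_*)=0$ and
\begin{equation}\label{tag:N}
qN'(q)\,b(\ell-b)\le a(a-\ell)\qquad\text{whenever }q=Q(a,b)\ge q_*.
\end{equation}
Extend $N$ by $0$ to the left of $q_*$. Then
\[N(q(s))\le\log\frac{\tau(\bar v+\ell)}{\rho(s)}\qquad\text{for a.e. }s\in\Omega,\ s\le T-\tau/3.\]
\end{proposition}
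\begin{proof}
Let $s_1\in\Omega$, $s_1\le T-\tau/3$, with $q_*<q(s_1)<m$. Let $[s_1,s_2[$ be the largest interval of this form that is contained in $\Omega\cap\{q>q_*\}$. On it $v>r_*$ a.e. Since $r_*\tau/3>\int_t^Tv\,ds$, we have $s_2<T$.

By Lemma~\ref{lemma:q}, $\rho q\ge c>0$ on $[s_1,s_2[$. Hence $c|\rho'|/\rho\le f'(v)(v+\ell)$, which is integrable, and so $\rho(s_2)>0$. By maximality and right continuity, $q(s_2^-)\le q(s_2)\le q_*$.

Suppose $m=+\infty$. Then $N(q)+\log\rho$ is rising. By \eqref{tag:basic}, \eqref{tag:qprime}, $\mu=q/a$ and \eqref{tag:N},
\[\big(N(q)+\log\rho\big)'\ge\frac{qN'(q)\,b(b-\ell)+a(a-\ell)}{a\rho}\ge0\qquad\text{a.e. on }[s_1,s_2[.\]
Therefore $N(q(s_1))+\log\rho(s_1)\le\log\rho(s_2)\le\log(\tau(\bar v+\ell))$.

If $m=1$, then $a\ge qv\ge\ell$ a.e.\ on $[s_1,s_2[$, so $\rho'\ge0$ there. The same argument then applies to the Lipschitz function $N(\min\{\cdot,q(s_1)\})$.
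\end{proof}

\begin{lemma}[\textbf{Linear growth}]\label{lemma:lin}
If $m=1$, then for $s\in\Omega$ with $s>\sigma$,
\[\rho(s)\sqrt{1-q_+(s)^2}\le\int_\sigma^s\Big(v\sqrt{1-f'(v)^2}+2\ell\Big).\]
\end{lemma}
\begin{proof}
Fix $c>1$ and let $G=\sqrt{c^2-q_+^2}$. The function $-\rho G$ is rising. Almost everywhere on $\{q\le0\}$ we have $a\le0$ and $(\rho G)'=c\rho'\le c\ell$. Almost everywhere on $\{q>0\}$ we have $G^2-\mu^2b^2=c^2-f'(v)^2$. Thus $G$ is at least $\mu b$ and at least $\sqrt{c^2-f'(v)^2}$, and \eqref{tag:qprime} gives
\[\begin{aligned}(\rho G)'&\le(a+\ell)G+\frac{q\mu b(\ell-b)}{G}
=a\,\frac{c^2-f'(v)^2}{G}+\ell G+\frac{\ell q\mu b}{G}\\
&\le v\sqrt{c^2-f'(v)^2}+2c\ell.\end{aligned}\]
Integrate from the last zero of $\rho$ before $s$, and let $c\downarrow1$.
\end{proof}

\section{A family of planar examples}\label{sect:example}
The constraint will be a segment that swells into a thin wedge and collapses again, infinitely many times. Each pulse pushes the minimizer sideways, and pushes it less when it is further along the segment. The minimizer therefore hurries at the start.

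For fixed $b$, $Q(\cdot,b)$ is an increasing bijection of $]0,+\infty[$ onto $]0,m[$. Take sequences $q_k$, strictly increasing to $m$ with $h(q_k)\ge2\ell$, and $b_k\in\,]0,\ell[$, indexed by $k\ge k_0$. Define $a_k<A_k$ by
\[Q(a_k,b_k)=q_k,\qquad Q(A_k,b_k)=q_{k+1}.\]
Notice that $a_k\ge h(q_k)-\ell$. Assume that
\begin{equation}\label{tag:lambda}
\lambda_k:=\frac{(q_{k+1}-q_k)A_k^2}{q_k\,b_k(\ell-b_k)}<1\qquad\forall k\ge k_0.
\end{equation}
The number $\lambda_k$ plays the role of $N(q_{k+1})-N(q_k)$ in \eqref{tag:N}. Set $X_{k_0}=1$ and
\[X_{k+1}=(1-\lambda_k)X_k,\quad X_\infty=\lim_kX_k,\quad d_k=\frac{\lambda_kX_k}{A_k+a_k},\quad t_k=2\sum_{j\ge k}d_j.\]
Since $2d_j\le(X_j-X_{j+1})/a_j$,
\begin{equation}\label{tag:tk}
2d_k\le t_k\le\frac{X_k}{h(q_k)-\ell}.
\end{equation}
Let $T=t_{k_0}$, $s_k=t_{k+1}+d_k$ and $x_k=X_{k+1}+A_kd_k$.

\medskip\noindent\textbf{The arc.} Let $y_*(0)=(X_\infty,0)$ and
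\[y_*'=(A_k,b_k)\ \text{ on }]t_{k+1},s_k[,\qquad y_*'=(a_k,-b_k)\ \text{ on }]s_k,t_k[.\]
Then $y_*\in W^{1,1}([0,T];\R^2)$, $y_*(t_k)=(X_k,0)$ and $y_*(s_k)=(x_k,b_kd_k)$. On the two intervals above, the momentum $\pi_*=\nabla\L(y_*')$ equals $q_{k+1}(1,b_k/A_k)$ and $q_k(1,-b_k/a_k)$. Its jumps at the times $t_k$ are therefore vertical. Its jump at $s_k$ is $-\beta_k(c_k,1)$, where
\[\beta_k=b_k\Big(\frac{q_{k+1}}{A_k}+\frac{q_k}{a_k}\Big)\ge\frac{2q_kb_k}{A_k},\qquad c_k=\frac{q_{k+1}-q_k}{\beta_k}>0.\]
From $d_k\ge\lambda_kX_k/(2A_k)$ and \eqref{tag:lambda} we obtain
\begin{equation}\label{tag:key}
c_kA_kd_k\le c_kx_k\le c_kX_k\le(\ell-b_k)d_k.
\end{equation}

\noindent\textbf{The tube.} Let $L_k(\xi_1)=b_kd_k-c_k(\xi_1-x_k)$. Set $\Sc(0)=\Sigma:=[0,1]\times\{0\}$ and, for $s\in[t_{k+1},t_k]$,
\[\Sc(s)=\Big\{\xi\in[0,1]\times\R:\ \big(L_k(\xi_1)-\ell|s-s_k|\big)_+\le\xi_2\le\ell d_k-\ell|s-s_k|\Big\}.\]
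By \eqref{tag:key}, $L_k\le\ell d_k$ on $[0,1]$. The two bounds on $\xi_2$ are thus ordered and vanish at $s=t_k,t_{k+1}$. They are also $\ell$-Lipschitz in $s$. Hence $\Sc$ is an $\ell$-tube of convex polygons, possibly degenerate, with $\Sc(t_k)=\Sigma$.

The arc $y_*$ is a selection. Indeed, $y_{*2}(s)=b_k(d_k-|s-s_k|)$ lies between $0$ and the upper bound, and \eqref{tag:key} gives
\[L_k(y_{*1}(s))-\ell|s-s_k|\le b_kd_k+(c_kA_k-\ell)|s-s_k|\le y_{*2}(s).\]

\noindent\textbf{The final cost.} We take $g(\xi)=-q_{k_0}\xi_1$.

\begin{proposition}[\textbf{Optimality of $y_*$}]\label{prop:ex}\phantom{A}
\begin{enumerate}
\item If $\sum\lambda_k=+\infty$ and $\L(y_*')\in L^1$, then $y_*$ is the unique minimizer of (P$_{0,0}$).
\item If $\sum\lambda_k<+\infty$ and $m=1$, then (P$_{0,0}$) has no minimizer. Moreover, for some $B$, the planar arcs of $\mathcal M_B$ have no common modulus of continuity.
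\end{enumerate}
\end{proposition}
\begin{proof}
Let $y$ be a selection with $y(0)=0$ and finite cost. The vectors $(y-y_*)(t_j)$ are horizontal, and the constraint at time $s_j$ gives $(c_j,1)\cdot(y-y_*)(s_j)\ge0$. Summation by parts yields
\[\int_{t_k}^T\pi_*\cdot(y-y_*)'\,ds\ge q_{k_0}(y_1(T)-1)-q_k(y_1(t_k)-X_k),\]
and thus
\begin{equation}\label{tag:cal}
J_{t_k}(y)-J_{t_k}(y_*)\ge\int_{t_k}^TE(y',y_*')\,ds+q_k\big(X_k-y_1(t_k)\big).
\end{equation}

1) Here $X_\infty=0$. By convexity, $q_kr\le f(r)+q_kh(q_k)$ for all $r\ge0$. With \eqref{tag:tk}, this gives
\[q_k\big(y_1(t_k)-X_k\big)\le\int_0^{t_k}\L(y')\,ds+\ell t_kq_k\le\int_0^{t_k}\big(\L(y')+\ell f'(|y_*'|)\big)\,ds\to0.\]
Hence $J_0(y)-J_0(y_*)\ge\int_0^TE(y',y_*')\,ds$, which is positive unless $y=y_*$.

2) Here $X_\infty>0$, and $J_0(y_*)$ is finite because $f(r)\le f(0)+r$. Letting $k\to+\infty$ in \eqref{tag:cal},
\[J_0(y)\ge J_0(y_*)+X_\infty+\int_0^TE(y',y_*')\,ds.\]
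The integral vanishes only for $y=y_*-(X_\infty,0)$, and this arc violates the constraint at the times $s_j$. So $J_0(y)>J_0(y_*)+X_\infty$.

On the other hand, join $0$ to $(X_k,0)$ on $[0,t_k]$ by Lemma~\ref{lemma:sel}, and then follow $y_*$. The cost is at most $t_k(f(0)+2\ell)+X_k+J_{t_k}(y_*)$, which tends to $J_0(y_*)+X_\infty$. The infimum is therefore not attained.

Finally, replace $\Sc(s)$ by $\Sigma$ for all $s\le t_k$. Consider the arc that leaves $0$ at time $t_k-X_k/h(q_k)$ with velocity $(h(q_k),0)$, and follows $y_*$ after $t_k$. The jump of its momentum at $t_k$ is vertical, so the same summation by parts shows that it is minimal. These arcs belong to a single class $\mathcal M_B$, and they cover a distance at least $X_\infty$ in the time $X_k/h(q_k)\to0$.
\end{proof}

\section{Sharp regularity for optimal pairs}
\subsection{Power growth}
\begin{theorem}[\textbf{Exact blow-up rate of the optimal controls}]\label{th:power}
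Let $f(r)=r^p/p$ with $p>1$, and let $\ell>0$.
\begin{enumerate}
\item There is $C_p$, depending only on $p$, such that every minimal arc $y:[t,T]\to\R^n$ in an $\ell$-tube satisfies, for a.e.\ $s$,
\[|y'(s)|\le\ell\sqrt{\frac1{2(p-1)}\log\frac{T-t}{\min\{s-t,T-s\}}}+3\,\frac{|y(T)-y(t)|}{T-t}+C_pn^2\ell.\]
\item There are an $\ell$-tube of convex polygons in $\R^2$ and a linear $g$ such that the unique minimizer $y_*$ of (P$_{0,0}$) satisfies, for a.e.\ small $s$,
\[|y_*'(s)|=\ell\sqrt{\frac1{2(p-1)}\log\frac1s}+O(1).\]
\end{enumerate}
\end{theorem}

\begin{remark}
The last term in Claim 1 must depend on $n$, although we do not claim that $n^2$ is optimal. Let $\phi_j(s)$ be the projection of $4s-3\cdot2^{-j}$ onto $I_j=[-2^{-j},2^{-j}]$, and let $\Sc(s)=\prod_{j=1}^n[\phi_j(s),-\phi_j(-s)]$ for $|s|\le1$. Only one factor moves at a time, so this is a $4$-tube. For $p=2$ the coordinates decouple, and the $j$-th coordinate of the minimal arc is the projection of $s$ onto $I_j$. Thus $|y'|=\sqrt n$ near $0$, while $|y(1)-y(-1)|\le2$.
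\end{remark}

We first compare the control with its mean values. The idea is that successive gains in speed require nearly orthogonal increments of the momentum, and $\R^n$ has room for only $n$ of these.

\begin{proposition}[\textbf{Interior bound}]\label{prop:int}
Let $f(r)=r^p/p$, $p>1$, and let $y$ be minimal on $[s_0-r,s_0+r]$, where $s_0$ is a Lebesgue point of $u=y'$. Then, for either sign,
\[|u(s_0)|\le\frac{|y(s_0\pm r)-y(s_0)|}{r}+C_pn^2\ell.\]
\end{proposition}
\begin{proof}
By homogeneity, translation and time reversal, we take $\ell=1$, $s_0=0$ and the plus sign. All constants depend only on $p$.

\emph{Step 1: mean oscillation.} Let $I$ be an interval, $w=\fint_Iu$ and $D=|u-w|$. The function $\psi(d)=(|w|+d)^{p-2}d$ is increasing, and we have the standard inequalities
\[E(u,w)\simeq D\psi(D),\qquad|\nabla\L(u)-\nabla\L(w)|\simeq\psi(D).\]
Compare $y$ on $I$ with the arc of Lemma~\ref{lemma:sel}, whose derivative has the same mean $w$. This gives $\fint_ID\psi(D)\le C\psi(1)$. Separating $D\le1$ from $D>1$, we get
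\begin{equation}\label{tag:BMO}
\fint_I|u-w|\le C,\qquad\fint_I|\pi-\nabla\L(w)|\,(1+|u-w|)\le C(1+|w|)^{p-2}.
\end{equation}
Let $r_j=2^{-j}r$, $w_j=\fint_0^{r_j}u$ and $\pi_j=\nabla\L(w_j)$. Then $w_j\to u(0)$, and by \eqref{tag:BMO}
\begin{equation}\label{tag:steps}
|w_{j+1}-w_j|\le C_0,\qquad|y(s)-y(0)-sw_j|\le Cr_j\quad\text{for }|s|\le r_j.
\end{equation}
Suppose that $|u(0)|>M:=|w_0|+L$, where $L\ge4C_0+4$. We have to show that $L\le Cn^2$. Let $k$ be the first index with $|w_k|>M$, and let $i_0$ be the last index before $k$ with $|w_{i_0}|\le M-L/2$. Then $1\le M/4\le|w_i|\le2M$ for $i_0\le i\le k$.

\emph{Step 2: almost orthogonality.} Let $i_0\le i<j\le k$. Let $z$ be a $1$-selection through $(\sigma,y(\sigma))$, where $\sigma=\pm r_i$. By \eqref{tag:steps},
\[z(s)-y(s)=(\sigma-s)w_i+O(r_i)=O(r_iM)\qquad\text{on }[0,r_i].\]
Use \eqref{tag:VI} with $\eta(s)=\min\{s/r_j,1\}-s/r_i$ on $[0,r_i]$ and $\eta=0$ elsewhere. We may subtract the constant $\pi_i$ from $\pi$, so that
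\[0\le\fint_0^{r_j}(\pi-\pi_i)\cdot(z-y)-\fint_0^{r_i}(\pi-\pi_i)\cdot(z-y)+\int_0^{r_i}\eta\,(\pi-\pi_i)\cdot(z'-u).\]
By \eqref{tag:BMO} the last two terms are $O(r_iM^{p-1})$. So is the error made by replacing $\pi$ with $\pi_j$ in the first term. Hence
\[(\sigma-r_j/2)\,w_i\cdot(\pi_j-\pi_i)\ge-Cr_iM^{p-1}.\]
The two choices of $\sigma$ give $|w_i\cdot(\pi_j-\pi_i)|\le CM^{p-1}$. Multiplying by $|w_i|^{p-2}$,
\begin{equation}\label{tag:gram}
\big|\pi_i\cdot\pi_j-|\pi_i|^2\big|\le\varepsilon:=C_1M^{2p-3}\qquad(i_0\le i\le j\le k).
\end{equation}

\emph{Step 3: counting dimensions.} By \eqref{tag:steps}, after enlarging $C_1$, we have $\big||\pi_{i+1}|^2-|\pi_i|^2\big|\le\varepsilon$ for $i_0\le i<k$. Moreover $|\pi_k|^2-|\pi_{i_0}|^2\ge cL\varepsilon$ for some $c>0$. If $cL\ge4(n+1)^2$, we can choose $i_0<i_1<\dots<i_{n+1}\le k$ with
\[(4n+3)\varepsilon\le|\pi_{i_l}|^2-|\pi_{i_{l-1}}|^2\le(4n+4)\varepsilon\qquad(1\le l\le n+1).\]
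Consider the Gram matrix of the $n+1$ vectors $\pi_{i_l}-\pi_{i_{l-1}}$. By \eqref{tag:gram}, its diagonal entries are at least $(4n+1)\varepsilon$, and the others are at most $4\varepsilon$ in modulus. It is strictly diagonally dominant, hence invertible, which is impossible in $\R^n$. Therefore $cL<4(n+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
1) We take $t=0$ and, by symmetry, $s\le T/2$. Let $\bar v=|y(T)-y(0)|/T+2\ell$. Lemma~\ref{lemma:sel} and H\"older's inequality give $\fint_0^Tv\le\bar v$. We apply Proposition~\ref{prop:N} with $\sigma=0$, $r_*=3\bar v+5\ell$ and
\[N(q)=\frac{2(p-1)}{\ell^2}\Big[(r-4\ell)^2-(r_*-4\ell)^2\Big],\qquad r=h(q)=q^{1/(p-1)}.\]
To check \eqref{tag:N}, notice that $qN'(q)=4r(r-4\ell)/\ell^2\ge20$ and $a+b\ge r\ge5\ell$.
\begin{itemize}
\item If $b\le\ell$, the left side of \eqref{tag:N} is at most $r(r-4\ell)\le(r-\ell)(r-2\ell)\le a(a-\ell)$.
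\item If $b>\ell$ and $a\ge\ell$, the left side is negative and the right side is not.
\item If $a<\ell$, then $b\ge4\ell$ and the left side is below $-\ell^2/4\le a(a-\ell)$.
\end{itemize}

Let $W(s)=|y(s)-y(0)|/s$. If $W(s)>\bar v+2\ell$ then $\rho(s)\ge s(\bar v+\ell)$. For a.e.\ such $s$, Proposition~\ref{prop:N} gives
\[h(q_+(s))\le r_*+\ell\sqrt{\frac{\log(T/s)}{2(p-1)}}.\]
Set $M=(\fint_0^sv^p)^{1/p}\ge W(s)>2\ell$. From \eqref{tag:rhoq}, H\"older's inequality and $\rho(s)\le s(M+\ell)$ we get $M^{p-1}(M-\ell)\le(M+\ell)q_+(s)$. Hence $h(q_+(s))\ge M-C_p\ell$. By continuity, for all $s\in\,]0,T/2]$,
\[W(s)\le3\bar v+C_p\ell+\ell\sqrt{\frac{\log(T/s)}{2(p-1)}}.\]
The claim follows from Proposition~\ref{prop:int} with $s_0=r=s$ and the minus sign.

2) In \S~\ref{sect:example} take $b_k=\ell/2$ and $q_k=r_k^{p-1}$, where $r_k=k^{1/3}$. Then $r_{k+1}-r_k\simeq r_k^{-2}$. Since $Q(a,b)=a^{p-1}(1+b^2/a^2)^{(p-2)/2}$, both $a_k$ and $A_k$ equal $r_k(1+O(r_k^{-2}))$. Therefore
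\[\lambda_k=\frac{4(p-1)}{\ell^2}\,r_k(r_{k+1}-r_k)\big(1+O(r_k^{-2})\big)\simeq\frac1{r_k}.\]
So \eqref{tag:lambda} holds for large $k_0$, $\sum\lambda_k=+\infty$, and
\[-\log(1-\lambda_k)=\frac{2(p-1)}{\ell^2}(r_{k+1}^2-r_k^2)+O(r_{k+1}-r_k).\]
Summing gives $\log(1/X_k)=2(p-1)\ell^{-2}r_k^2+O(r_k)$. By \eqref{tag:tk}, $cX_k/r_k^2\le t_k\le CX_k/r_k$. Thus, for a.e.\ $s\in[t_{k+1},t_k]$,
\[\log\frac1s=\frac{2(p-1)}{\ell^2}r_k^2+O(r_k),\qquad|y_*'(s)|=r_k+O(1).\]
This is the stated expansion. In particular $\L(y_*')\in L^1$, and Proposition~\ref{prop:ex} applies.
\end{proof}

\subsection{The length}
\begin{theorem}[\textbf{Exact H\"older exponent}]\label{th:length}
Let $f(r)=\sqrt{1+r^2}$, $\ell>0$ and $\alpha=2/(1+\sqrt{1+\ell^2})$.
\begin{enumerate}
\item In an $\ell$-tube, any $x\in\Sc(t)$ and $x'\in\Sc(T)$ are joined by a minimal arc.
\item There is $C$, depending only on $\ell$ and $B$, such that every $y\in\mathcal M_B$ satisfies $|y(s)-y(\sigma)|\le C|s-\sigma|^\alpha$ for all $s,\sigma\in[t,T]$.
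\item There are an $\ell$-tube of convex polygons in $\R^2$ and a linear $g$ such that the unique minimizer $y_*$ of (P$_{0,0}$) satisfies $|y_*(s)|\simeq s^\alpha$, and $|y_*'(s)|\simeq s^{\alpha-1}$ a.e.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Consider the rectifiable curves $\gamma=(\gamma_0,\tilde\gamma)$ from $(t,x)$ to $(T,x')$ in the graph of $\Sc$ whose time component $\gamma_0$ is nondecreasing. By Lemma~\ref{lemma:sel} and Ascoli's theorem there is a shortest one, which we parametrize by arc length. It suffices to prove that $\gamma_0'>0$ a.e., for then $\tilde\gamma\circ\gamma_0^{-1}$ is absolutely continuous and minimal.

Let $I$ be a parameter interval, $c$ the length of the corresponding chord, and $\theta=\int_I\gamma_0'\le c$. Assume that $\theta>0$. Lemma~\ref{lemma:sel} gives a competitor with velocity $w+\zeta$, where $w$ is constant, $\L(w)=c/\theta$, $|\zeta|\le2\ell$ and $\zeta$ has mean zero. The concavity of the square root gives $E(w+\zeta,w)\le|\zeta|^2/(2\L(w))$, so
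\[|I|\le c+2\ell^2\theta^2/c\le(1+2\ell^2)c.\]
The unit vector $\nu$ along the chord has time component $\theta/c$, and $\int_I|\gamma'-\nu|^2=2(|I|-c)$. We deduce the reverse H\"older inequality $\int_I(\gamma_0')^2\le C\theta^2/|I|$, with $C=C(\ell)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tag:dens}
|I\cap\{\gamma_0'>0\}|\ge|I|/C.
\end{equation}
If $\gamma_0$ were constant on some interval, a slight enlargement of a maximal such interval would violate \eqref{tag:dens}. So \eqref{tag:dens} holds for every $I$, and Lebesgue's density theorem gives $\gamma_0'>0$ a.e.

2) Let $\kappa=1/\alpha-1$, so that $\ell^2=4\kappa(\kappa+1)$. Then, for all $b$,
\begin{equation}\label{tag:kappa}
b(\ell-b)\le\kappa(1+b^2),\qquad\text{with equality at }b_*=\frac{\ell}{2(\kappa+1)}.
\end{equation}
Here $Q(a,b)=a/\sqrt{1+a^2+b^2}$ and $h(q)=q/\sqrt{1-q^2}$. If $q=Q(a,b)$ and $r=h(q)$, then $a=r\sqrt{1+b^2}$. Take $\bar v$ from \eqref{tag:meanspeed}, $r_*=3\bar v+5\ell$ and
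\[N(q)=\frac1\kappa\int_{r_*}^{h(q)}\frac{r-\ell}{1+r^2}\,dr\ge\frac1\kappa\log h(q)-C.\]
Since $dq/q=dr/(r(1+r^2))$, we have $qN'(q)=r(r-\ell)/\kappa$. Also $a(a-\ell)\ge(1+b^2)r(r-\ell)$, so \eqref{tag:N} follows from \eqref{tag:kappa}.

Let $z$ be an $\ell$-selection through $(\sigma,y(\sigma))$. Since $\rho$ is bounded, Proposition~\ref{prop:N} gives, for a.e.\ $s\in\Omega$ with $\sigma<s\le T-\tau/3$,
\[(1-q_+^2)^{-1/2}=\sqrt{1+h(q_+)^2}\le C\rho^{-\kappa}.\]
As $v\sqrt{1-f'(v)^2}\le1$, Lemma~\ref{lemma:lin} yields $\rho(s)^{1+\kappa}\le C(s-\sigma)$. Now $|y(s)-y(\sigma)|\le\rho(s)+\ell(s-\sigma)$, which proves the estimate on $[t,T-\tau/3]$. Time reversal proves it on $[t+\tau/3,T]$, and the two intervals overlap.

3) In \S~\ref{sect:example} take $b_k=b_*$ and $q_k=k/\sqrt{1+k^2}$, with $k_0$ large. Then $a_k=k\sqrt{1+b_*^2}$, $A_k=a_{k+1}$, and by \eqref{tag:kappa}
\[\lambda_k=\frac{(k+1)^2}{\kappa}\,\frac{q_{k+1}-q_k}{q_k}=\frac1{\kappa k}+O(k^{-2}).\]
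Hence $X_k\simeq k^{-1/\kappa}$, $d_k\simeq k^{-2-1/\kappa}$ and $t_k\simeq k^{-1-1/\kappa}$. On $[t_{k+1},t_k]$ we get $|y_*(s)|\simeq X_k\simeq s^\alpha$ and $|y_*'(s)|\simeq k\simeq s^{\alpha-1}$. Proposition~\ref{prop:ex} concludes the proof.
\end{proof}

The sets of \S~\ref{sect:example} lose their interior at the times $t_k$. For the length, singularities also occur without this degeneracy, and inside the time interval.
\begin{example}[\textbf{A singularity under a uniform inward pointing condition}]\label{ex:fat}
Let $f(r)=\sqrt{1+r^2}$. For $|s|\le1$ let $\Sc(s)=\{\xi\in\R^2:\xi_2\ge\psi(s,\xi_1)\}$, where, with the real cube root,
\[\psi(s,\xi_1)=\max_{|\sigma|\le1}\big\{2|\sigma|-3\sigma^{1/3}\xi_1-3|s-\sigma|\big\}.\]
The function $\psi$ is convex in $\xi_1$ and $3$-Lipschitz in each variable. So $\Sc$ is a $3$-tube, and the vector $(0,1)$ points uniformly inward. We claim that the arc
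\[y_*(s)=\big(\operatorname{sgn}(s)|s|^{2/3},-|s|\big)\]
is minimal. To see that it is a selection, we may assume $\sigma\ge0$ and must check that
\[2\sigma-3\sigma^{1/3}y_{*1}(s)-3|s-\sigma|\le-|s|.\]
For $s\ge0$ this follows from $\sigma^{1/3}s^{2/3}\ge\min\{\sigma,s\}$. For $s<0$ it follows from $3\sigma^{1/3}|s|^{2/3}\le\sigma+2|s|$.

With $c=3s^{1/3}$, the momentum is $\pi_*=(2,-c)/\sqrt{4+2c^2}$. It is absolutely continuous, and $\pi_*'$ is a negative multiple of $(c,1)$. Choosing $\sigma=s$ in the definition of $\psi$ shows that $(c,1)\cdot(y-y_*)\ge0$ for every selection $y$. If $y$ has the same endpoints as $y_*$, then
\[\int\big(\L(y')-\L(y_*')\big)\ge\int\pi_*\cdot(y-y_*)'=-\int\pi_*'\cdot(y-y_*)\ge0.\]
\end{example}

\subsection{The growth threshold}
\begin{theorem}[\textbf{(K) is necessary and sufficient for equicontinuity}]\label{th:K}
Let $f$ satisfy the Basic Assumptions with $m=1$, and let $\ell>0$.
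\begin{enumerate}
\item If (K) holds, then for every $B$ the arcs of $\mathcal M_B$ have a common modulus of continuity.
\item If (K) fails, this is false for some $B$, even for planar arcs. Moreover, there are an $\ell$-tube of convex polygons in $\R^2$ and a linear $g$ such that (P$_{0,0}$) has a finite infimum and no minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take $\bar v$ from \eqref{tag:meanspeed} and $r_*\ge3\bar v+5\ell$ with $f'(r_*)\ge1/2$. If $q=Q(a,b)\ge q_*$, then
\[\frac{qb}{a}\le\sqrt{1-q^2}\le\sqrt{2(1-q)},\qquad a-\ell\ge\frac{h(q)}2-\ell\ge\frac{h(q)}4.\]
So \eqref{tag:N} holds with $N'(q)=h(q)/(6\ell\sqrt{1-q})$. By (K), $N(q)\to+\infty$ as $q\to1$.

Fix $\varepsilon>0$, $y\in\mathcal M_B$ and an $\ell$-selection $z$ through $(\sigma,y(\sigma))$. By Proposition~\ref{prop:N} there is $q_\varepsilon\in\,]0,1[$ such that $q(s)\le q_\varepsilon$ for a.e.\ $s\in[\sigma,T-\tau/3]$ with $\rho(s)>\varepsilon$. For such $s$ and any $M>0$, Lemma~\ref{lemma:lin} gives
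\[\varepsilon\sqrt{1-q_\varepsilon^2}\le(M+2\ell)(s-\sigma)+B\bar v\sqrt{1-f'(M)^2}.\]
Choose $M$ so that the last term is at most half of the left side. Then $s-\sigma\ge\theta$, where $\theta>0$ depends only on $\varepsilon,f,\ell,B$. By continuity, $|y(s)-y(\sigma)|\le\varepsilon+\ell(s-\sigma)$ whenever $\sigma\le s\le T-\tau/3$ and $s-\sigma<\theta$. Time reversal covers the rest of $[t,T]$.

2) Let $q_k=1-4^{-k}$ and $h_k=h(q_k)$. The part of the second integral in \eqref{tag:K} over $[q_k,q_{k+1}]$ is at least $2^{-k-1}h_k$. Hence $\sum2^{-k}h_k<+\infty$. Take
\[b_k=h_{k+2}\sqrt{1-q_{k+1}^2/q_{k+2}^2}\simeq2^{-k}h_{k+2}\to0.\]
Then $A_k=h_{k+2}\,q_{k+1}/q_{k+2}$, since with this value the vector $(A_k,b_k)$ has norm $h_{k+2}$ and $Q(A_k,b_k)=q_{k+1}$. For large $k$,
\[\lambda_k\le C\,\frac{4^{-k}h_{k+2}^2}{\ell\,2^{-k}h_{k+2}}=\frac C\ell\,2^{-k}h_{k+2}.\]
Thus \eqref{tag:lambda} holds for large $k_0$, and $\sum\lambda_k<+\infty$. The conclusion is Claim 2 of Proposition~\ref{prop:ex}.
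\end{proof}

\begin{remark}
We do not know whether (K) alone ensures the existence of absolutely continuous minimizers with prescribed endpoints. Theorem~\ref{th:length} shows that they exist in the borderline case of the length.
\end{remark}

\section{Modulus of continuity of the value function}
Let $V(t,x)=\inf$(P$_{t,x}$) for $x\in\Sc(t)$. In contrast with \cite[Corollary 5.1]{BM}, $V$ need not be locally Lipschitz. The proof of the upper bound follows the scheme of that corollary, with Lemma~\ref{lemma:sel} in place of a straight segment.

\begin{corollary}[\textbf{Sharp modulus of the value function}]\label{coro:value}
Let $f(r)=r^p/p$ with $p>1$, let $\Sc$ be an $\ell$-tube of compact sets, and let $g$ be finite and continuous. Given $\delta<T$ and $K>0$, there is $C$ such that, for all small $\Delta>0$,
\[|V(t_1,x_1)-V(t_2,x_2)|\le C\Delta|\log\Delta|^{p/2}\]
whenever $t_i\in[t_0,\delta]$, $x_i\in\Sc(t_i)$, $|t_1-t_2|\le\Delta$ and $|x_1-x_2|\le K\Delta|\log\Delta|^{1/2}$. In the example of Theorem~\ref{th:power} this order is attained for a suitable $K$, and $V$ is not Lipschitz in any neighborhood of $(0,0)$ in the graph of $\Sc$.
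\end{corollary}
\begin{proof}
By Tonelli's theorem, (P$_{t_2,x_2}$) has a minimizer $y$. Let $\sigma=t_1+2\Delta$, so that $\sigma\in[t_2+\Delta,t_2+3\Delta]$. Integrating the bound of Theorem~\ref{th:power} gives $|y(\sigma)-x_1|\le C\Delta|\log\Delta|^{1/2}$. By Lemma~\ref{lemma:sel} we can join $(t_1,x_1)$ to $(\sigma,y(\sigma))$ with speed at most $C|\log\Delta|^{1/2}$, and then follow $y$. Since $f\ge0$,
\[V(t_1,x_1)\le V(t_2,x_2)+C\Delta|\log\Delta|^{p/2}.\]
The opposite inequality follows by symmetry.

In the example, $|y_*(\Delta)|\simeq\Delta|\log\Delta|^{1/2}$, while the optimality of $y_*$ gives
\[V(0,0)-V(\Delta,y_*(\Delta))=\frac1p\int_0^\Delta|y_*'|^p\,ds\simeq\Delta|\log\Delta|^{p/2}.\]
As $p>1$, the ratio of this difference to $\Delta+|y_*(\Delta)|$ tends to $+\infty$ as $\Delta\to0$.
\end{proof}

\end{document}
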